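# Liner fleet deployment with k ship types: a Q^k algorithm and lower bounds with the same exponent

Claude

*Autonomous unpublished manuscript*

Zhuge et al. (2026) optimize the deployment and speeds of $k$ ship types under sulfur and carbon regulations. We ask how far methods for their model can be improved, for fixed $k\ge2$, $m$ routes and $Q$ ships. A dynamic program finds an optimal plan in $O(m^kQ^k)$ operations, counting a single-route speed optimization as one. Relative gap $\varepsilon$ takes $O(m^{4k}\varepsilon^{-k/2}\log Q)$ operations if price ratios are bounded and an optimal plan leaves every route a time reserve proportional to the longest rotation.

Two lower bounds have the same exponents. The first needs no complexity assumption. On some networks with $m=Q^{o(1)}$, every linear program that tracks the optimal cost through its objective, as route prices vary by 1%, has at least $Q^{k-o(1)}$ inequalities. This holds even with a relative error $\varepsilon=Q^{-2-o(1)}$. Second, an algorithm that is polynomial in the input length and has a smaller exponent of $Q$ or $1/\varepsilon$ would decide satisfiability of polynomial-size $\mathrm{ACC}^0$ circuits exponentially faster than exhaustive search. The hard networks have very many ships per route. For $k\le3$ they have the price structure of scrubber-equipped, traditional and LNG-powered ships. For $k\ge4$ their carbon costs are chosen freely by type and leg.

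**Key words:** Fleet deployment; speed optimization; dynamic programming; extended formulations; lower bounds

## 1. Introduction

Sulfur limits in Emission Control Areas (ECAs) and carbon charges under the EU Emissions Trading System have left liner companies with fleets that burn several fuels. An extra ship lets a weekly service sail more slowly, and the saving depends on the ship types involved. Zhuge et al. (2026) model the joint decision as a mixed-integer nonlinear program, [M1]. They show that few routes need to mix types and derive valid inequalities. Their Benders-based method runs about 90 times faster than a CPLEX-based one, but it comes with no worst-case bound.

Further progress could come from a better algorithm or a stronger linear formulation. We give three results on these options.

1. **Upper bounds.** Exact optimization has exponent at most $k$ in the fleet size. With bounded price ratios and sufficient time reserves, approximation has exponent at most $k/2$ in $1/\varepsilon$ (Propositions 2 and 3).
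2. **An unconditional lower bound.** No linear formulation with price-independent constraints has a smaller exponent, whatever auxiliary variables and valid inequalities it uses (Proposition 7).
3. **A barrier for all algorithms.** Lowering either exponent, for even one $k\ge2$, would give an exponential speedup for $\mathrm{ACC}^0$ satisfiability, which includes CNF formulas of unbounded width (Proposition 8).

Both lower bounds come from one construction, which stores about $k\log_2Q$ interacting bits in the optimal plans of a network. Its routes are very long, so the bounds concern worst-case growth and do not predict running times on present-day networks.

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. The Electronic Companion after the references contains all proofs.

## 2. Literature review

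Our results draw on work in fleet deployment, pseudopolynomial complexity and extended formulations.

For one ship type shared among routes, Wang and Wang (2016) give a polynomial-time algorithm. For $k$ types, Zhuge et al. (2026) prove that single-type route costs are convex and that at most $k-1$ routes need be mixed. We use both facts. In load balancing, Chen et al. (2021) also obtain a square-root saving in $1/\varepsilon$ for a smooth objective.

Abboud et al. (2019) prove a tight bound for Subset Sum under the Strong Exponential Time Hypothesis (SETH). They use blocks of variables and the average-free sets of Behrend (1946), and we borrow both ideas. The closest work is Bringmann et al. (2026). They exclude exponent $o(k)$ for packing $k$ bins under ETH and obtain exact exponents for several scheduling problems under SETH. As the obstacle to exact packing exponents, they identify that each item affects only one bin. We overcome this obstacle when item sizes depend on the bin, and we make no claim about identical bins.

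ETH and SETH have since been reported false (OpenAI 2026, Claude 2026; see Bringmann and Gorbachev 2026, Section 1.3). We assume neither. Those satisfiability algorithms treat clauses of fixed width, and the savings of Alman et al. (2026) for constraints of degree $d$ depend on $d$. Our reduction allows the degree to grow.

Yannakakis (1991) relates the size of linear formulations to nonnegative rank. Fiorini et al. (2015) derive exponential bounds from the unique disjointness matrix. Braun et al. (2015) extend the method to approximation, and Pokutta and Van Vyve (2013) apply it to knapsack polytopes. An exact exponent needs a rank bound that loses almost nothing per bit. We prove one by the information method of Bar-Yossef et al. (2004), Braverman and Moitra (2013), and Braun and Pokutta (2016), applied to an unbalanced form of disjointness like that of Pătraşcu (2011).

## 3. Model formulation

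We restate [M1] with time measured in weeks. There are $Q_i$ ships of type $i\in\{1,\dots,k\}$, each with weekly cost $c_i^{\rm fix}\ge0$, and $Q=\sum_iQ_i\ge2$. Route $r\in\{1,\dots,m\}$ has port time $\tau_r$.

A *segment* $s$ is the part of a leg inside, or outside, ECAs. It has length $d_s>0$, and type $i$ pays a fuel-plus-carbon price $c_{is}>0$ on it. Fuel use per unit distance at speed $v\le V$ is $av^b$, with $a>0$ and $b>1$. The shortest rotation of route $r$ is $\nu_r=\tau_r+\sum_sd_s/V$.

If route $r$ receives $q\in\mathbb Z_+^k$ ships, with $n=|q|=\sum_iq_i\ge\nu_r$, its cost is

$$g_r(q)=\sum_ic_i^{\rm fix}q_i+\min_t\sum_i\frac{q_i}{n}\sum_s a\,c_{is}d_s^{b+1}t_{is}^{-b}.\tag{1}$$

The sailing times satisfy $t_{is}\ge d_s/V$ and $\tau_r+\sum_st_{is}=n$, and all types spend the same total time on each leg. We call the second term of (1) the route's *bill*. The model is

$$[\mathrm{M1}]\qquad \mathrm{OPT}=\min\Big\{\sum_rg_r(q_r):\ q_r\in\mathbb Z_+^k,\ |q_r|\ge\nu_r,\ \sum_rq_{ir}\le Q_i\Big\}.$$

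A feasible solution is a *plan*. If route $r$ uses $k_r$ types, the plan is *sparse* when $\sum_r(k_r-1)\le k-1$.

The *reserve* of route $r$ is $|q_r|-\nu_r$. An instance is *$\sigma$-slack* if, in some optimal plan, every reserve is at least $\sigma\max_r|q_r|$. The solutions reported by Zhuge et al. have this character: rotations last five to nine weeks, and speeds stay below 16 knots against a limit of 23.

An *operation* is an arithmetic step, a comparison or an evaluation of (1). Throughout, $k$ and $b$ are fixed and logarithms are binary.

## 4. Solution method

### 4.1. Model properties

**Proposition 1.**

*(i) Every plan can be replaced, at no greater cost, by a sparse plan with the same number of ships on each route.*

*(ii) The single-type cost $g_r(ne_i)$ is convex in $n\ge\nu_r$.*

*(iii) Suppose all prices lie within a factor $\rho$ of each other, and $|q|-\nu_r\ge u>0$. There is a vector $\xi\in\mathbb R^k$ such that*

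$$g_r(q+x)\le g_r(q)+\xi\cdot x+C\,g_r(q)\,\|x\|_1^2/u^2$$

*whenever $q+x\ge0$ and $\|x\|_1\le u/2$. The constant $C$ depends only on $b$ and $\rho$.*

*Proof.* See EC.1. □

Parts (i) and (ii) are versions of Propositions 4 and 2 of Zhuge et al.

We do not use their Proposition 5(ii), which says that if transferring one ship does not pay, neither does transferring several. That rule can fail at price ratios above those in their experiments. Take $a=V=1$, $b=2$, no port time, and two types with prices 1 and 4. A route of length 8 has eight cheap ships and $j$ expensive ones, and a route of length 3 has $11-j$ expensive ones. The total bill is
$$512(8+4j)/(8+j)^3+108/(11-j)^2.$$
For $j=1,2,3$ this is about $9.508$, $9.525$ and $9.381$.

### 4.2. Exact algorithm

A direct recursion has $O(Q^k)$ states and $O(Q^k)$ choices per state. We avoid the second factor by splitting the mixed routes into two groups with at most $k$ variables each. One group starts the recursion and the other ends it. All routes in between have convex costs.

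**Proposition 2.** *An optimal plan of a feasible instance can be found in $O(m^kQ^k)$ operations.*

*Proof.* See EC.2. □

### 4.3. Approximation algorithm

At an optimum, routes that share a ship type value it almost equally. Allocating ships in bundles therefore causes only a second-order loss.

**Proposition 3.** *Fix $\rho$ and $\sigma>0$, and let $0<\varepsilon\le1$. On $\sigma$-slack instances whose prices lie within a factor $\rho$, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O(m^{4k}\varepsilon^{-k/2}\log Q)$ operations.*

*Proof.* See EC.3. □

## 5. Lower bounds

In this section $k\ge2$.

### 5.1. Storing bits in fleet capacities

Take $N$ Boolean variables and an integer $w$ with $\log N\le w\le(\log N)^{O(1)}$. Put $\ell_i=w^{2(k+1-i)}$, and add dummy variables until $k\ell_1$ divides $N$. Split the variables into $k$ equal *groups*, and split group $i$ into *blocks* of length $\ell_i$. A truth assignment $y$ gives a block $B$ of length $\ell_B$ a value $y_B\in\{0,\dots,L_B-1\}$, where $L_B=2^{\ell_B}$.

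We are given an integer $J\in[0,2^w]$ and at most $2^w$ *ordinary tests*. Each test $X$ is a set of at most $w$ blocks, with a 0–1 function $\chi_X$ of their values. We add a *selector test* $\{B\}$ for every block. An *item* is a pair $(X,\varphi)$, where $\varphi$ assigns values to the blocks of test $X$. There are $m\le2^{(\log N)^{O(1)}}$ items, and each will become a route.

For $0\le i\le k-2$, let $S_i(y)$ contain the items that agree with $y$ on their blocks in groups $1,\dots,i$. Let $S_{k-1}(y)=S_k(y)$ contain those that agree with $y$ on all their blocks. The *canonical assignment* of $y$ gives $S_{i-1}(y)\setminus S_i(y)$ to type $i<k$ and gives $S_k(y)$ to type $k$. The number $\kappa_i$ of items given to type $i$ does not depend on $y$.

The types thus act as successive filters. Because block lengths fall quickly, each filter lets few items through per block, and checking them takes few extra bits.

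**Proposition 4.** *In time $2^{(\log N)^{O(1)}}$ one can compute nonnegative integer sizes $p_{ir}$ and targets $T_i$, all at most $P=2^{N/k+o(N)}$, with the following property. An assignment of items to types gives each type $i$ a total $p_i$-size of exactly $T_i$ if and only if it is the canonical assignment of some $y$ with $\sum_X\chi_X(y)=J$.*

*Proof.* See EC.4. □

### 5.2. Hard networks

Unlike an item, a route can change its size by changing speed, and it can mix types. We choose distances and port times that make both options unprofitable.

For $k\le3$ we use the first $k$ rows of Table 1. Each route calls at one EU port and two other ports, so two of its legs carry the same carbon charge and the third carries none. The prices are chosen to make the optimal speeds rational.

**Table 1.** Fuel-plus-carbon prices on the four segments of a route

| Type | Uncharged, non-ECA | Uncharged, ECA | Charged, non-ECA | Charged, ECA |
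|---|---|---|---|---|
| 1. Scrubber (carbon cost 1228) | 500 | 500 | 1728 | 1728 |
| 2. Traditional (carbon cost 731) | 600 | 997 | 1331 | 1728 |
| 3. LNG (carbon cost 531) | 800 | 800 | 1331 | 1331 |

**Proposition 5.** *Let $M=10KmP$, where $K$ is a sufficiently large integer constant. From the data of Proposition 4 one can build, in polynomial time, a feasible instance with one route per item, $b=2$, price ratio below 4 and $Q=\Theta(mM)$. There are numbers $C_0=\Theta(mM)$ and $\gamma=\Theta(1/M)$ such that:*

*(i) Each $y$ with $\sum_X\chi_X(y)=J$ has a canonical plan $q(y)$ of cost $C_0$. In it, every route uses only its canonically assigned type, has $\Theta(M)$ ships and has reserve $\Theta(M)$.*

*(ii) Every other plan costs at least $C_0+\gamma$.*

*Proof.* See EC.5. □

If a canonical plan exists, the instance is therefore $\sigma_k$-slack for a constant $\sigma_k>0$.

### 5.3. Linear formulations

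Fix an instance. For $\delta\in[-0.01,0.01]^m$, let $\mathrm{OPT}(\delta)$ be the optimum when the bill of route $r$ is multiplied by $1+\delta_r$. An *$\varepsilon$-formulation* is a minimization linear program such that:

- its constraints do not depend on $\delta$;
- its objective coefficients are affine in $\delta$;
- its value is within $\varepsilon\,\mathrm{OPT}(\delta)$ of $\mathrm{OPT}(\delta)$ for every $\delta$.

The program may otherwise depend on the instance in any way. Its *size* is its number of inequalities, while variables and equations are free. The definition covers a piecewise-linear relaxation with any pool of price-independent cuts, provided it reaches the stated accuracy.

We need one matrix bound. Let $A=(A_B)$ specify a set of values for each block, and let $D(A,y)$ count the blocks with $y_B\notin A_B$.

**Proposition 6.** *If $0\le\zeta\le1/\max_BL_B$, the matrix with entries $(D(A,y)-1)^2+\zeta$ has nonnegative rank at least $\prod_BL_B/(512\,\ell_B)$.*

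*Proof.* See EC.6. □

**Proposition 7.** *For every fixed $k\ge2$ there are $\sigma_k$-slack instances with $Q\to\infty$ and $m=Q^{o(1)}$, and tolerances $\varepsilon=Q^{-2-o(1)}$, for which every $\varepsilon$-formulation has size at least*

$$Q^{k-o(1)}=(1/\varepsilon)^{k/2-o(1)}.$$

*In particular, this bound holds for exact formulations.*

*Proof.* See EC.7. □

Written as a shortest-path problem, the recursion of EC.2 is an exact formulation of size $O(m^kQ^{k+1})$. The best exponent for formulation size thus lies between $k$ and $k+1$.

### 5.4. Arbitrary algorithms

Proposition 7 does not restrict methods that adapt their branching or cuts to the prices. For these we give a reduction. An $\mathrm{ACC}^0$ circuit has constant depth and consists of NOT gates and unbounded fan-in AND, OR and fixed-modulus counting gates.

**Proposition 8.** *Fix $k\ge2$ and $0<\eta<k$, and let $\mathcal L$ denote input length. Suppose an algorithm for instances with $k$ types, $b=2$ and price ratio below 4 does one of the following:*

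*(i) it finds an optimal plan in time $\mathcal L^{O(1)}Q^{k-\eta}$;*

*(ii) on $\sigma_k$-slack instances, it finds a $(1+\varepsilon)$-optimal plan in time $\mathcal L^{O(1)}(1/\varepsilon)^{(k-\eta)/2}$.*

*Then, for every fixed depth, modulus and polynomial size bound, satisfiability of $\mathrm{ACC}^0$ circuits with $N$ inputs can be decided in time $2^{(1-\eta/k)N+o(N)}$.*

*Proof.* See EC.8. □

We know of no such algorithm, even for CNF formulas with polynomially many clauses. The $\mathrm{ACC}^0$ algorithm of Williams (2014) takes time $2^{N-N^{c}}$ for a small $c>0$.

## 6. Conclusions

Up to factors polynomial in the number of routes, [M1] can be solved in $Q^k$ operations. With the three types studied by Zhuge et al., this is cubic in the fleet size. No linear formulation in the sense of Section 5.3 has a smaller exponent. No algorithm does either, unless $\mathrm{ACC}^0$ satisfiability admits an exponential speedup. For slack instances with bounded price ratios, the same statements hold for the exponent $k/2$ of $1/\varepsilon$.

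We have not determined the exact exponent of formulation size, or the approximation exponent without time reserves. For $k\ge4$, we have not shown that the lower bounds survive when carbon costs follow the EU's 0%, 50% and 100% pattern.

## References

Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D., 2019. SETH-based lower bounds for Subset Sum and Bicriteria Path. Proc. SODA.

Aggarwal, A., Klawe, M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2.

Alman, J., Li, B., Pant, N., Pratt, K., Williams, R., 2026. Finding hypercliques faster than brute force. arXiv:2611.05082.

Axiotis, K., Tzamos, C., 2019. Capacitated dynamic programming: Faster knapsack and graph algorithms. Proc. ICALP.

Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D., 2004. An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68.

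Behrend, F.A., 1946. On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences 32.

Beigel, R., Tarui, J., 1994. On ACC. Computational Complexity 4.

Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research 40.

Braun, G., Pokutta, S., 2016. Common information and unique disjointness. Algorithmica 76.

Braverman, M., Moitra, A., 2013. An information complexity approach to extended formulations. Proc. STOC.

Bringmann, K., Dürr, A., Węgrzycki, K., 2026. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.

Bringmann, K., Gorbachev, E., 2026. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

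Chen, L., Tao, L., Verschae, J., 2021. Tight running times for minimum $\ell_q$-norm load balancing: Beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261.

Claude (Anthropic), 2026. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R., 2015. Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM 62.

OpenAI, 2026. The Exponential Time Hypothesis is false. Preprint.

Pătraşcu, M., 2011. Unifying the landscape of cell-probe lower bounds. SIAM Journal on Computing 40.

Pokutta, S., Van Vyve, M., 2013. A note on the extension complexity of the knapsack polytope. Operations Research Letters 41.

Wang, S., Wang, X., 2016. A polynomial-time algorithm for sailing speed optimization with containership resource sharing. Transportation Research Part B 93.

Williams, R., 2014. Nonuniform ACC circuit lower bounds. Journal of the ACM 61.

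Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43.

Zhuge, D., Wu, J., Zhen, L., Wang, S., Wang, Y., 2026. Liner fleet deployment and speed optimization under emission reduction technologies. Transportation Science, doi:10.1287/trsc.2025.0318.

## Electronic Companion

### EC.1. Proof of Proposition 1

Extend (1) to real $q\ge0$.

(i) For fixed $|q|$, the feasible times do not depend on $q$. Hence $g_r$ is a minimum of linear functions on that slice and is concave there.

Fix all route totals and type totals of the plan. The cost is concave on the resulting transportation polytope, so it is minimized at a vertex. A vertex is integral, and its support is a forest in the bipartite graph of types and routes. If $j\ge1$ routes are mixed, they meet at most $k+j-1$ edges of this forest. Thus $\sum_r(k_r-1)\le k-1$.

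(ii) Absent types can copy the times of type $i$. What remains is the minimization of a convex function under constraints that are linear in $(n,t)$. Its value is convex in $n$.

(iii) Take optimal times for $q$, with every type, present or not, dividing each leg time optimally between segments. Put $n=|q|$ and $\bar x=\sum_ix_i$. The times
$$t_{is}(\bar x)=t_{is}+\bar x\,\frac{t_{is}-d_s/V}{n-\nu_r}$$
are feasible for $q+x$. They have the form $t_{is}(1+\beta_{is}\bar x)$ with $0\le\beta_{is}\le1/u$.

Let $G_i(\bar x)$ be the inner sum of (1) at these times. Type $i$ could copy any type $j$, so $G_i(0)\le\rho G_j(0)$. Averaging over $j$ gives $G_i(0)\le\rho g_r(q)$.

Put $H_i=G_i/(n+\bar x)$. For $|\bar x|\le u/2\le n/2$,
$$H_i'=O\big(g_r(q)/(nu)\big),\qquad H_i''=O\big(g_r(q)/(nu^2)\big).$$
The function $\sum_i(q_i+x_i)(c_i^{\rm fix}+H_i(\bar x))$ bounds $g_r(q+x)$ from above, with equality at $x=0$. Its second partial derivatives are $O(g_r(q)/u^2)$. Taylor's theorem gives the claim. □

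### EC.2. Proof of Proposition 2

We prove a more general statement for use in EC.3. Fix an integer step $h\ge1$, offsets $o_r\in\mathbb Z_+^k$ and integer bounds $Y_i\le Y$, with $Y\ge1$. A *grid plan* has $q_r=o_r+hz_r$, where $z_r\in\mathbb Z_+^k$ and $\sum_rz_{ir}\le Y_i$. In $O(m^kY^k)$ operations we find a grid plan that costs no more than any sparse grid plan. With $h=1$, $o=0$ and $Y_i=Q_i$, Proposition 1(i) then gives the result.

*Splitting the mixed routes.* Enumerate the mixed routes and their sets of types, subject to sparsity and to compatibility with the offsets. There are $O(m^{k-1})$ choices.

Suppose $j\ge1$ routes are mixed. Their numbers $k_r$ sum to at most $k+j-1$, and each is at most $k-j+1$. Add them one at a time to whichever of two groups has the smaller sum. The final sums differ by at most $k-j+1$, so each is at most $k$. Each group therefore has $O(Y^k)$ possible deployments.

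*Recursion.* Enumerate the first group and record its least cost $F(u)$ for each usage vector $u\le(Y_1,\dots,Y_k)$. Add each single-type route by
$$F^{\rm new}(u)=\min_i\ \min_{0\le z\le u_i}\{F(u-ze_i)+g_r(o_r+hze_i)\},$$
where $i$ ranges over the types compatible with $o_r$.

On a line parallel to $e_i$, the inner step asks for the row minima of a matrix $F(x)+f(x'-x)$. By Proposition 1(ii), $f$ is convex, so the matrix is Monge. Infeasible entries are handled by giving $F$ large finite values and continuing $f$ with steep linear pieces. The row minima of a Monge matrix can be found with linearly many entry evaluations (Aggarwal et al. 1987; see Axiotis and Tzamos 2019 for this use). Each route thus takes $O(Y^k)$ operations.

Finally, replace $F(u)$ by $\min_{u'\le u}F(u')$. Enumerate the second group and look up its residual capacity in this table. Each initial choice takes $O(mY^k)$ operations in all. □

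### EC.3. Proof of Proposition 3

By Proposition 1(i), some sparse optimal plan $q^*$ has all reserves at least $u=\sigma\bar n$, where $\bar n=\max_r|q_r^*|$. Try all powers of two $\hat n\le2Q$. One of them satisfies $\hat n/2<\bar n\le\hat n$. Set
$$h=\max\{1,\lfloor c\sqrt\varepsilon\,\hat n/m\rfloor\},$$
where $c>0$ is a small constant depending on $k,b,\rho,\sigma$.

If $h=1$, keep $q^*$. Otherwise round each type in use as follows.

- If type $i$ is fully used, choose a route $r(i)$ that uses it. Round its counts on the other routes down to multiples of $h$, and move the freed ships to $r(i)$.
- If type $i$ is not fully used, round all its counts down to multiples of $h$.

The support does not grow, so the plan stays sparse. The changes $x_r$ satisfy $\sum_r\|x_r\|_1\le2kmh\le u/2$, so it stays feasible.

Apply Proposition 1(iii) on each route, with vectors $\xi_r$ and the common coefficient $\Gamma=C\,\mathrm{OPT}/u^2$. For a fully used type, moving one ship from $r(i)$ to $r$ cannot improve $q^*$. Hence $\xi_{i,r(i)}-\xi_{ir}\le2\Gamma$. For any other type, adding one ship to $r$ cannot improve $q^*$, so $-\xi_{ir}\le\Gamma$. For small $c$, rounding therefore costs at most
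$$2\Gamma kmh+\Gamma(2kmh)^2\le\varepsilon\,\mathrm{OPT}.$$

In both cases the result is a sparse grid plan. Its only offsets are $Q_i\bmod h$ on the routes $r(i)$, and we may take
$$Y_i=\lfloor\min\{Q_i,m\hat n\}/h\rfloor=O(m^2/\sqrt\varepsilon).$$
Every such grid plan respects the fleet sizes. Run EC.2 for the at most $(m+1)^k$ placements of the offsets and the $O(\log Q)$ values of $\hat n$. □

### EC.4. Proof of Proposition 4

*Vectors.* For type $i$, write $L=2^{\ell_i}$. For a block $B$ of group $i$, let $c_B$ count the ordinary items of $S_i(y)$ whose test contains $B$. This count does not depend on $y$. With $\ell_{k+1}=1$,
$$c_B\le2^{w+w\ell_{i+1}}\le2^{2\ell_i/w}.$$

Give each item a nonnegative vector $v_i$ as in the following table. Coordinates 1–3 occur once for each block $B$ of group $i$, and coordinates 4–6 occur once in all. Sums over $B$ run over group $i$, and $[\cdot]$ is an indicator.

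| | Ordinary item $(X,\varphi)$ | Selector item $(\{B'\},\varphi)$ | Target $\bar v_i$ |
|---|---|---|---|
| 1 | $0$ | $[B'=B]$ | $1$ |
| 2 | $[B\in X]$ | $0$ | $c_B$ |
| 3 | $[B\in X]\,\varphi_B$ | $[B'=B]\,c_B(L-\varphi_B)$ | $c_BL$ |
| 4 | $\sum_B[B\in X]\,\varphi_B^2$ | $\sum_B[B'=B]\,c_B(L^2-\varphi_B^2)$ | $\sum_Bc_BL^2$ |
| 5 | $1$ | $1$ | $\#S_i(y)$ |
| 6 | $[i=k]\,\chi_X(\varphi)$ | $0$ | $[i=k]\,J$ |

For $i<k$, the vectors of $S_i(y)$ sum to $\bar v_i$. For $i=k$ they do so exactly when $\sum_X\chi_X(y)=J$.

*From vectors to numbers.* Give coordinate $j$ the radix $\bar v_{ij}+2$, and let $W$ be the vector of place values. Suppose an integer vector $x\ge0$ satisfies $W\cdot x=W\cdot\bar v_i$ and $|x|=|\bar v_i|$. Carrying turns $x$ into $\bar v_i$, by uniqueness of mixed-radix expansions. Each carry lowers the coordinate sum, so none occurs and $x=\bar v_i$.

Let $H$ be one more than $|\bar v_i|$ plus the sum of $|v_i|$ over all items. Define
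$$p_i=H\,(W\cdot v_i)+|v_i|,\qquad \bar p_i=H\,(W\cdot\bar v_i)+|\bar v_i|.$$
A set of items then has $p_i$-size $\bar p_i$ if and only if its vectors sum to $\bar v_i$.

The radices of one block multiply to at most $3(c_B+2)^2L=L^{1+O(1/w)}$. The other three radices, the vector entries and $H$ are at most $2^{(\log N)^{O(1)}}$. All sizes and their sums are therefore at most $2^{N/k+o(N)}$, and so is $\bar p_i$.

*Targets.* Put $T_k=\bar p_k$. For $i<k$, put $T_i=p_i(S_{i-1}(y))-\bar p_i$. This does not depend on $y$: within each test, the items of $S_{i-1}(y)$ take all values on groups $i,\dots,k$, and $v_i$ ignores the earlier groups. The canonical assignment of any $y$ with $\sum_X\chi_X(y)=J$ meets all targets.

*Converse.* Take an assignment that meets all targets. For $i<k$, let $S_i$ contain the items given to types above $i$, and put $S_k=S_{k-1}$. We define $y$ one group at a time. We show by induction that the items of $S_i$ agree with $y$ on groups $1,\dots,i$, and that $S_i=S_i(y)$ when $i\le k-2$. This is trivial for $i=0$.

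At step $i$ we have $p_i(S_i)=\bar p_i$. For $i=k$ this is the target, and for $i<k$ it follows from $S_{i-1}=S_{i-1}(y)$. So the vectors of $S_i$ sum to $\bar v_i$.

By coordinate 1, $S_i$ holds exactly one selector item for each block $B$ of group $i$. Call its value $y_B$. By coordinates 2 and 3, exactly $c_B$ ordinary items of $S_i$ contain $B$, and their values on $B$ sum to $c_By_B$. With inner sums over these items, coordinate 4 gives
$$\sum_B\sum(\varphi_B-y_B)^2=\sum_B\Big(\sum\varphi_B^2-c_By_B^2\Big)=0.$$
Hence all items of $S_i$ agree with $y$ on group $i$. They agree on earlier groups because $S_i\subseteq S_{i-1}$.

For $i\le k-2$ and for $i=k$, this says $S_i\subseteq S_i(y)$, and coordinate 5 forces equality. The case $i=k$ also gives $S_{k-1}=S_{k-1}(y)$. The assignment is thus canonical, and coordinate 6 gives $\sum_X\chi_X(y)=J$. □

### EC.5. Proof of Proposition 5

Take $V=1$, $a=1/2$, $b=2$ and $c_i^{\rm fix}=500$. For a *pace* $x\ge1$, meaning time per unit distance, put
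$$\psi_c(x)=1000x+c/(2x^2).$$
Its minimizer is $x_c=\max\{1,(c/1000)^{1/3}\}$. Its minimum $\psi_c^*$ is $1000+c/2$ for $c\le1000$, and $1500x_c$ otherwise. Since $\psi_c''>0$,
$$\psi_c(x)-\psi_c^*=\Omega\big(\min\{|x-x_c|^2,|x-x_c|\}\big).\tag{2}$$

For route data $\theta=(\tau;d_1,d_2,\dots)$, define the linear forms
$$n_i(\theta)=\tau+\sum_sd_sx_{c_{is}},\qquad \Lambda_i(\theta)=1000\tau+\sum_sd_s\psi^*_{c_{is}}.$$
Call $\theta$ *balanced* if all $\Lambda_i(\theta)$ have a common value $\Lambda(\theta)$. We need balanced rational vectors $\theta^0,\theta^1,\dots,\theta^k$ such that:

- $\theta^0$ is positive and integral, with $n_1(\theta^0)>\dots>n_k(\theta^0)$;
- $n_i(\theta^j)=[i=j]$ for $j\ge1$.

*The case $k\le3$.* For Table 1, the rows of $\psi^*$ are
$$(1250,1250,1800,1800),\quad(1300,1498.5,1650,1800),\quad(1400,1400,1650,1650).$$
The vector $\theta^0=(1;900,300,797,403)$ has every $\Lambda_i=3{,}661{,}000$ and has $(n_1,n_2,n_3)=(2641,\,2561.3,\,2521)$.

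The map $\theta\mapsto(n_1,n_2,n_3,\Lambda_2-\Lambda_1,\Lambda_3-\Lambda_1)$ on $\mathbb R^5$ is invertible. Indeed, on its kernel, $n_1-n_2=0.1d_3$ and $n_2-n_3=0.1d_4$ give $d_3=d_4=0$. Then $50d_1+248.5d_2=150(d_1+d_2)=0$ gives $d_1=d_2=0$, and so $\tau=0$. Hence the $\theta^j$ exist. For $k=2$, omit type 3.

*The case $k\ge4$.* Use $2k$ legs outside ECAs and fuel price 500. Choose carbon costs so that, for $j\le k$:

- leg $j$ has price 800 for type $j$ and 500 for the others;
- leg $k+j$ has price 1728 for type $j$ and 1331 for the others.

Up to terms common to all types, $n_i=0.1d_{k+i}$ and $\Lambda_i=150(d_i+d_{k+i})$. For $\theta^0$ take $\tau=1$, $d_i=i$ and $d_{k+i}=k+1-i$. For $\theta^j$ take $\tau=-1$, $d_j=-10$, $d_{k+j}=10$ and all other entries zero.

*The instance.* Set
$$\theta_r=M\theta^0+\sum_ip_{ir}\theta^i,\qquad Q_i=Mn_i(\theta^0)\kappa_i+T_i,\qquad C_0=\sum_r\Lambda(\theta_r)-500Q.$$
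For large $K$, each $\theta_r$ is balanced and has positive entries of order $M$. The numbers $n_i(\theta_r)=Mn_i(\theta^0)+p_{ir}$ are integers, and for different types they differ by $\Omega(M)$.

Each type has a segment with optimal pace at least 1.1. Hence $M\min_in_i(\theta^0)-\nu_r=\Theta(M)$, which gives feasibility and the stated reserves. Since $\sum_i\kappa_i=m$ and $\Lambda(\theta_r)>1000\,n_i(\theta_r)$ for every $i$, both $Q$ and $C_0$ are $\Theta(mM)$.

*The cost of a plan.* Let $x_{is}$ be the paces used on route $r$. Every type satisfies $|q_r|=\tau_r+\sum_sd_sx_{is}$. The plan therefore costs
$$C_0+500\Big(Q-\sum_r|q_r|\Big)+\sum_r\sum_i\frac{q_{ir}}{|q_r|}E_{ir},\qquad E_{ir}=\sum_sd_s\big(\psi_{c_{is}}(x_{is})-\psi^*_{c_{is}}\big)\ge0.$$

Put $\Delta=\big||q_r|-n_i(\theta_r)\big|$. Some pace of type $i$ deviates from its minimizer by $\Omega(\Delta/M)$. By (2), $E_{ir}=\Omega(\min\{\Delta^2/M,\Delta\})$. This has three consequences.

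- An idle ship adds 500 to the cost.
- A single-type route with $\Delta\ge1$ adds $\Omega(1/M)$.
- A mixed route adds $\Omega(1)$. One of its types has $\Delta=\Omega(M)$, hence also $\Delta=\Omega(|q_r|)$, and that type has weight at least $1/|q_r|$.

Every remaining plan uses all ships, gives each route exactly $n_i(\theta_r)$ ships of one type $i$, and costs $C_0$. Both $T_i$ and any sum of sizes $p_{ir}$ are below $Mn_i(\theta^0)$. So type $i$ is used up exactly when it receives $\kappa_i$ items of total size $T_i$. By Proposition 4, these plans are precisely the canonical ones. □

### EC.6. Proof of Proposition 6

Suppose the matrix equals $\sum_{\pi=1}^{\mathcal R}\alpha_\pi(A)\beta_\pi(y)$ with nonnegative factors. Draw the pairs $(A_B,y_B)$ independently, each uniformly subject to $y_B\in A_B$. Then draw $\Pi=\pi$ with probability $\alpha_\pi(A)\beta_\pi(y)/(1+\zeta)$.

For each block, toss an independent coin. Let $Z_B$ record the coin and reveal $y_B$ with probability $1/\ell_B$, and $A_B$ otherwise. The pairs stay independent given $Z$, so
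$$\log\mathcal R\ge I(A,y;\Pi\mid Z)\ge\sum_BI(A_B,y_B;\Pi\mid Z).\tag{3}$$

*Reduction to one block.* Fix $B$ and the values of all other $Z_{B'}$. In each other block, either the set or the value is now fixed. The other sets are therefore independent of the other values, and they contribute nothing to $D$. Average $\alpha_\pi$ and $\beta_\pi$ over them and drop the subscript $B$. This gives nonnegative factors with
$$\sum_\pi\alpha'_\pi(A)\beta'_\pi(y)=[y\in A]+\zeta .$$

Let $\mu$ be the distribution on all triples $(\pi,A,y)$ that is proportional to $\alpha'_\pi(A)\beta'_\pi(y)$. Under $\mu$, the variables $A$ and $y$ are independent given $\Pi$, and $\mu(y\notin A)\le\zeta$. Our actual distribution is $\mu$ conditioned on $y\in A$.

*Entropy bounds.* Let $U_\pi=\{x:\mu(x\notin A\mid\pi)<1/4\}$ and $\bar u=\mathbb E_\mu|U_\Pi|$. Conditional independence gives $\mu(y\notin U_\Pi)\le4\zeta$. The binary entropy of $1/4$ is below $5/6$. Hence
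$$H_\mu(A\mid\Pi)\le L-\bar u/6,\qquad H_\mu(y\mid\Pi)\le1+\log(1+\bar u)+4\zeta\ell .$$

Conditioning on an event of probability at least $1-\zeta$ raises a conditional entropy by at most $\zeta$ times the logarithm of the range size. We have $\zeta L\le1$ and $\zeta\ell\le1/2$. In the actual distribution, therefore,
$$H(A\mid\Pi)\le L+1-\bar u/6,\qquad H(y\mid\Pi)\le4+\log(1+\bar u).$$
Also $H(A\mid y)=L-1$, and $H(y\mid A)=H(A,y)-H(A)\ge\ell-1$. It follows that
$$I(A;\Pi\mid y)\ge\bar u/6-2,\qquad I(y;\Pi\mid A)\ge\ell-5-\log(1+\bar u).$$

The coin weights these two quantities by $1/\ell$ and $1-1/\ell$. Since $\log x\le x$, we have $\log(1+\bar u)\le\log(6\ell)+(1+\bar u)/(6\ell)$. The weighted sum is thus at least
$$\ell-6-\log(1+\bar u)+\frac{\bar u}{6\ell}\ \ge\ \ell-9-\log\ell .$$
Average over the other $Z_{B'}$ and substitute in (3). □

### EC.7. Proof of Proposition 7

Take $w=\lceil3\log N\rceil$. Let the ordinary tests be all pairs of blocks, with $\chi_X=0$ and $J=0$. In the instance of Proposition 5, every $y$ has a canonical plan. We have $m=2^{o(N)}$ and $Q=2^{N/k+o(N)}$.

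*Step 1: price changes express any function of a test.* Put $f_i=\Lambda(\theta^0)-1000\,n_i(\theta^0)$, so that $0<f_1<\dots<f_k$. A route canonically served by type $i$ has bill $Mf_i+O(P)$. In $q(y)$, the bill of route $(X,\varphi)$ is thus
$$M\Big(f_1+\sum_{i=1}^{k-1}(f_{i+1}-f_i)\,[(X,\varphi)\in S_i(y)]\Big)+O(P).$$

For fixed $X$, view these bills as a square matrix indexed by $y|_X$ and $\varphi$. Each indicator is the matrix of an equivalence relation, so it is positive semidefinite. The last indicator is the identity. For large $K$, the least singular value is therefore at least
$$M(f_k-f_{k-1})-O(mP)=\Omega(M).$$
Consequently, any function of $y|_X$ bounded in absolute value by $2\lambda$ can be added to the cost of $q(y)$ by choosing $\delta_r=O(\lambda\sqrt m/M)$ on the routes of $X$.

*Step 2: one price vector for each $A$.* Write $\omega_B=[y_B\notin A_B]$. Then
$$(D-1)^2-1=-\sum_B\omega_B+2\sum_{B<B'}\omega_B\omega_{B'}.$$
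Each term is a function of one test. By Step 1, there is a vector $\delta^A$ under which every $q(y)$ costs
$$C_0+\lambda\big((D(A,y)-1)^2-1\big).$$

Take $\lambda=c/(m^2M)$ with a small constant $c>0$. Then $\|\delta^A\|_\infty\le\min\{0.01,\ \gamma/(C_0+\gamma)\}$. By Proposition 5(ii), noncanonical plans still cost at least $C_0$. Hence $\mathrm{OPT}(\delta^A)\ge C_0-\lambda$.

*Step 3: factorization.* Put $\varepsilon=\lambda/(4mC_0)=Q^{-2-o(1)}$ and $e=\lambda/(2m)$. Consider an $\varepsilon$-formulation of size $\mathcal S$ and value $\mathrm{LP}(\delta)$. Since $\mathrm{OPT}(\delta)\le2C_0$, its error is at most $e$. Let
$$\mathcal K=\{(\delta,v):\ \|\delta\|_\infty\le0.01,\ v\le\mathrm{LP}(\delta)\}.$$
By linear programming duality, $\mathcal K$ is a projection of a polyhedron with $\mathcal S+2m+1$ inequalities. These are the sign constraints on the dual variables, the bounds on $\delta$, and the bound on $v$.

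The set $\mathcal K$ contains each point $(\delta^A,\ C_0-\lambda-e)$. For each $y$, it satisfies the linear inequality
$$v\le(\text{cost of }q(y)\text{ under }\delta)+e .$$
The slack of this inequality at that point is $\lambda\big((D(A,y)-1)^2+1/m\big)$.

By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the slacks of the lifted polyhedron. Evaluating at one lift of each point gives a nonnegative factorization with $\mathcal S+2m+2$ terms.

The selector items ensure $m\ge\max_BL_B$, so Proposition 6 applies with $\zeta=1/m$. Every $\ell_B$ is at least $w^2$, and hence
$$\mathcal S+2m+2\ge\prod_B\frac{L_B}{512\,\ell_B}=2^{N-o(N)}=Q^{k-o(1)}.\qquad\square$$

### EC.8. Proof of Proposition 8

We use the theorem of Beigel and Tarui (1994) in the algorithmic form given by Williams (2014). Fix a depth, a modulus and a polynomial size bound. In time $2^{(\log N)^{O(1)}}$, an $\mathrm{ACC}^0$ circuit can be converted into a list of conjunctions, each on $(\log N)^{O(1)}$ variables, and a set $\mathcal J$ of integers. The circuit accepts $y$ exactly when the number of true conjunctions lies in $\mathcal J$.

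Choose $w=(\log N)^{O(1)}$ large enough, and make each conjunction an ordinary test on the blocks containing its variables. For each of the $2^{o(N)}$ values $J\in\mathcal J$, build the instance of Proposition 5. It has input length $2^{o(N)}$ and $Q=2^{N/k+o(N)}$. In case (ii), take $\varepsilon=\gamma/(2C_0)=2^{-2N/k-o(N)}$.

Run the assumed algorithm, stopping it at its time bound of $2^{(1-\eta/k)N+o(N)}$. If its plan gives type $k$ exactly one selector route per block, read $y$ from those routes and evaluate the circuit on $y$. Accept only if a satisfying input is found.

If the circuit is satisfiable, one of the instances has a canonical plan. That instance is $\sigma_k$-slack and has optimum $C_0$. The returned plan costs less than $C_0+\gamma$, so it is canonical and yields a satisfying input. □
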